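# Ray Interference Can Count: Exponentially Many Plateaus and PSPACE-Hard Outcomes for Policy Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray interference is usually pictured as a staircase on which an agent learns the $K$ components of its objective one after another. We ask how many steps this staircase can have, in two-action contextual bandits with linearly independent features trained by exact policy gradient flow. We give an explicit instance in which the set of solved components counts in binary. A single run visits all $2^K$ corners, crosses at least $2^K-2$ plateaus, and then converges to the optimum. All pairwise gradient cosines are negative and arbitrarily close to zero. The instance has exponentially spread component weights and feature norms, and we show that an exponential spread of weights is necessary when the cosines are this small. A second construction has equal weights, comparable feature norms and a uniform initial policy, but ill-conditioned features. It shows that deciding whether the flow ever reaches the optimal value in the limit is PSPACE-hard.

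## 1 Introduction

An on-policy learner makes little progress on a task at which it rarely succeeds. Schaul, Borsa, Modayil and Pascanu [1] studied this coupling for objectives

$$J=J_1+\dots+J_K$$

whose components compete for shared parameters. Progress on one component suppresses the others, and the learner stalls near a saddle point where some components are solved and the rest are not. They named the effect *ray interference*.

They note that there are exponentially many such saddle points. Their simulations meet only a few, because each stage adds to what has already been learned. They suggest that competition between old and new components acts like rehearsal and protects the old ones. This raises a question: *how many of the saddle points can one run visit?* Our answer is:

> *All of them. Even with arbitrarily small negative cosines between gradients, policy gradient flow on unequally weighted tasks can run through every subset of solved tasks.*

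The mechanism combines the two ingredients of ray interference. Coupling makes an unsolved component into a timer, which waits for a long time and then moves abruptly. Negative interference lets that abrupt move rewind the timers of lighter components. Together they implement the carry of a binary counter. The lightest task is mastered $2^{K-1}$ times, although the objective never changes and $J$ always increases.

A related mechanism can perform computation. With equal weights and the uniform initial policy, it is PSPACE-hard to decide whether the last unsolved component is eventually learned.

Section 2 presents the counter and the conditions it needs. Section 3 gives the hardness result and discusses earlier work, and Section 4 discusses scope. The appendices contain the proofs of both theorems.

## 2 An explicit bandit that counts

### 2.1 Learning dynamics

There are $K$ contexts with two actions each, one of which is rewarded. Context $k$ has a feature vector $x_k$ and a weight $w_k>0$, which may represent its frequency or its reward. The policy picks the rewarded action with probability

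$$p_k=\sigma(u_k),\qquad u_k=\langle x_k,\theta\rangle,$$

where $\sigma$ is the logistic function. Let $J_k=w_kp_k$ and $J^{\max}=\sum_kw_k$. As in [1], we study the small-step limit of the expected REINFORCE update [2]:

$$\dot\theta=\nabla J=\sum_kw_kf(u_k)\,x_k,\qquad f=\sigma'. \tag{1}$$

The function $f$ is even, decreases in $|u|$, and satisfies

$$\tfrac14e^{-|u|}\le f(u)\le e^{-|u|},\qquad f\le\tfrac14,\qquad |(\log f)'|\le1. \tag{2}$$

The interference $\rho_{jk}$ of [1] is the cosine between $\nabla J_j$ and $\nabla J_k$. Here it equals the cosine between $x_j$ and $x_k$. The $(2\times2)$-bandit of [1] has unit weights, $x_1=(1,0,1)$ and $x_2=(0,1,-1)$.

We always take the features to be linearly independent, so all contexts can be solved together.

### 2.2 Corners and plateaus

**Definition 1 (Corners).** A run *visits* the corner $(n_1,\dots,n_K)\in\{0,1\}^K$ if at some time $|p_k-n_k|\le1/4$ for all $k$. We identify this corner with the integer $n=\sum_kn_k2^{k-1}$.

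The $2^K-2$ mixed corners are the saddle points of [1].

Every run converges to a corner. Indeed, $\dot J=\|\nabla J\|^2$ is integrable and uniformly continuous in time, so it tends to zero. Linear independence then gives $f(u_k)\to0$, and hence $u_k\to+\infty$ or $u_k\to-\infty$ for each $k$.

**Definition 2 (Plateaus).** An *$\epsilon$-plateau* is a local minimum in time of $\dot J$ at which $\dot J\le\epsilon$.

This is the notion used in [1], except that we do not require the minimum to be nondegenerate.

### 2.3 A carry with two components

We first give an informal calculation. Let $\ell$ be large, and suppose that

$$\dot u_2\approx e^{2\ell}f(u_2),\qquad \dot u_1\approx e^{\ell}f(u_1)-\tfrac57\dot u_2,\qquad u(0)=(-2\ell,-4\ell).$$

Such one-way influence arises when component 2 has a much larger weight and a much shorter feature vector.

Component 1 is solved near time $e^\ell$. Its logit then grows logarithmically, reaching about $3\ell$ at time $e^{2\ell}$. At that point component 2 is solved. Within a further time $e^\ell$, its logit has risen from $-4\ell$ to about $3\ell$. This lowers $u_1$ by $\frac57\cdot7\ell$, which returns it to its initial value $-2\ell$. Component 1 must now be learned again.

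In general, component $m$ should rise from $-2m\ell$ to $(m+j)\ell$ while component $j<m$ falls from $(m+j)\ell$ to $-2j\ell$. This suggests the ratio

$$\kappa_{jm}=\frac{3j+m}{3m+j}\qquad(1\le j<m\le K).$$

### 2.4 The counter

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\epsilon<1/4$, $\ell\ge C(K^5+K\log(1/\epsilon))$ and $B=e^{\ell/(10K)}$. The conditions*

$$w_j=(Be^{\ell})^j,\qquad \|x_j\|^2=B^{-j},\qquad \langle x_j,x_m\rangle=-\kappa_{jm}B^{-m}\quad(j<m)$$

*define a bandit with linearly independent features and $-\epsilon\le\rho_{jm}<0$ for all $j\ne m$.*

*From every initialization with $|u_j(0)+2j\ell|\le1$ for all $j$, the flow (1) has times $r_0<r_1<\dots<r_{2^K-1}$ such that:*

1. *At time $r_n$, we have $|J_j-w_jn_j|\le\epsilon$ for every $j$, and $\dot J\le\epsilon$.*
2. *Between any two consecutive $r_n$, there is a time at which $\dot J\ge1/\epsilon$.*
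3. *$J\to J^{\max}$.*

*In particular, the run visits all $2^K$ corners in binary order and has at least $2^K-2$ distinct $\epsilon$-plateaus.*

The proof is in Appendix A. Its main task is to control the lighter components while they resist being erased, since they also push against one another during that time. Each carry re-creates their timers with an error polynomial in $K$. These errors add up over the at most $K$ nested levels of carries, rather than over the $2^K$ steps.

### 2.5 Contrast examples

If all $\rho_{jk}\ge0$, every logit is increasing and a run visits at most $K+1$ corners. Allowing the cosines to be slightly negative therefore changes the exact worst case from at most $K+1$ to $2^K$.

Supervised learning follows the gradient of $J_{\rm sup}=\sum_kw_k\log p_k$. This function is concave, so

$$\ddot J_{\rm sup}=2\,\nabla J_{\rm sup}^\top(\nabla^2J_{\rm sup})\nabla J_{\rm sup}\le0.$$

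On the same instance, its learning curve never re-accelerates.

### 2.6 Summary: what counting requires

Counting also needs either very unequal weights or a very small margin. Let $\gamma>0$ be the least norm of a convex combination of the unit vectors $x_k/\|x_k\|$.

**Proposition 2.** *Every run satisfies $\sum_k\int_0^\infty|\dot J_k|\,dt\le J^{\max}/\gamma$. It therefore visits at most $1+2J^{\max}/(\gamma\min_kw_k)$ corners.*

*Proof.* Each $\nabla J_k$ is a positive multiple of $x_k$, so $\|\nabla J\|\ge\gamma\sum_k\|\nabla J_k\|$. Hence

$$\sum_k|\dot J_k|\le\|\nabla J\|\sum_k\|\nabla J_k\|\le\dot J/\gamma.$$

Integrate this inequality. Moving between two corners changes some $J_k$ by at least $w_k/2$, which gives the second claim. ∎

If all $|\rho_{jk}|\le1/(2K)$ for $j\neq k$, the cosine matrix has eigenvalues at least $1/2$, so $\gamma\ge(2K)^{-1/2}$. Visiting all corners then forces

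$$\frac{\max_kw_k}{\min_kw_k}\ge\frac{2^K-1}{(2K)^{3/2}}.$$

Theorem 1 with $\epsilon=1/(4K)$ achieves a ratio of $e^{O(K^6)}$. We have not determined the optimal exponent.

## 3 Generalizations

### 3.1 From counting to computing

With equal weights, the corners have only $K+1$ distinct values of $J$. The outcome can still be hard to predict.

**Theorem 3.** *The following problem is PSPACE-hard under polynomial-time many-one reductions. The input is a list of linearly independent rational vectors $x_1,\dots,x_K$, written in binary, with $1\le\|x_k\|\le4$. All weights equal $1$, and $\theta(0)=0$. Decide whether the flow (1) has $J\to K$, given the promise that otherwise $J\to K-1$.*

A near-optimal policy for such an instance can be found by solving a linear system. The hardness concerns only what the learning dynamics do. Unless P = PSPACE, no polynomial-time test on the features is both necessary and sufficient for their convergence to the optimum.

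The proof is in Appendix B. It uses the protection of solved components that [1] likens to rehearsal. A solved component pushes back just enough to remain solved, so its accumulated gradient approximately records the running maximum of the interference it has received. We show that a feedforward network of running maxima, driven by an increasing clock, can evaluate a quantified Boolean formula. One further context is suppressed at the start and is rescued exactly when the formula is true.

These instances have interference of both signs. They also contain two nearly opposite pairs of features, so their margin is exponentially small.

### 3.2 From flows to sampled updates

REINFORCE with one sample per context makes the update

$$\theta\leftarrow\theta+\eta\sum_kw_k\xi_k(1-p_k)x_k,\qquad \xi_k\sim\mathrm{Bernoulli}(p_k).$$

For a fixed instance and horizon $T$, the noise accumulated over $T/\eta$ steps is a martingale with variance $O(\eta)$. By the inequalities of Doob and Grönwall, the iterates converge in probability to (1), uniformly on $[0,T]$, as $\eta\to0$.

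Sampled REINFORCE on the instance of Theorem 1 therefore visits all corners in binary order with probability tending to one as $\eta\to0$. We make no such claim for Theorem 3, which concerns an infinite horizon.

### 3.3 Related phenomena in and beyond RL

Rabinowitz [3] studied the bandit of [1] empirically. The closest theoretical work we know is by He et al. [4]. They show that jointly solvable prompts can be lost permanently under a shared linear readout, and they determine the sharp worst-case margin that prevents this. The suppressed context in Theorem 3 is a permanent loss of that kind. Theorem 3 shows that deciding whether such a loss occurs on a given instance is intractable in general. Mei et al. [5] and Lin et al. [6] give feature conditions for global convergence in bandits with a single context.

Li et al. [7] show that tabular softmax policy gradient can take exponential time in an MDP. Du et al. [8] delay gradient descent exponentially using linearly many saddles. Those results concern the time spent on plateaus, whereas Theorem 1 concerns their number. The exact deep linear solutions of Saxe et al. [9] have one transition per mode, and diagonal linear networks can also deactivate coordinates [10]. We know of no earlier published example with exponentially many ray interference plateaus.

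Visiting every vertex of a cube goes back to Klee and Minty [11]. Binary counters and PSPACE-hardness are known for policy iteration [12, 13], and PSPACE-hardness is known for online gradient descent on a designed sequence of examples [14]. Šíma and Orponen [15] built counters in continuous-time symmetric Hopfield networks. From that line of work we borrow the idea of using separated scales to make a symmetric coupling act in one direction. In our setting the objective is separable and increasing in the logits, so all interaction must come from a constant Gram matrix. The running-maximum formula in Appendix B is a soft form of Skorokhod's reflection map [16].

## 4 Discussion

**How typical is it?** Both theorems are worst-case constructions. The counter's steps have very different heights, and most would be invisible on a linear plot of $J$. Proposition 2 rules out exponentially many corner visits when the weight ratio and $1/\gamma$ are polynomial in $K$.

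**Would gradient cosines reveal it?** Their size would not. In Theorem 1 every cosine has magnitude at most $\epsilon$. Yet training component $m$ lowers each lighter logit by at least a third of its own gain. The informative quantity here is the asymmetric ratio $\langle x_j,x_m\rangle/\|x_m\|^2$.

**Does joint training prevent forgetting?** It bounds the total amount of forgetting, measured in reward, by Proposition 2. Within that budget, a light task can be forgotten and relearned exponentially often while it remains in the training objective.

## 5 Conclusion

In linear two-action bandits with unequal weights, one run of policy gradient flow can visit every saddle point that ray interference creates. With equal weights and a uniform initial policy, predicting whether the flow converges to the optimum is PSPACE-hard. It remains open whether a weight ratio of $2^{O(K)}$ suffices for counting with small cosines, and whether prediction stays hard when the margin is inverse-polynomial.

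## Appendix A: Detailed derivations (counter)

Set

$$E=C_1K,\qquad F=C_2K^2E,\qquad H=C_3KF,$$

and assume $\ell\ge C_4KH$. The absolute constants $C_1,\dots,C_4$ are chosen sufficiently large, in that order. Constants hidden in $O(\cdot)$ and $\asymp$ are absolute and do not depend on the $C_i$.

### A.1 Reduction to a triangular system

For $j<m$, we have $\rho_{jm}=-\kappa_{jm}B^{-(m-j)/2}\in[-\epsilon,0)$. The off-diagonal absolute row sums of the cosine matrix are at most $2/(\sqrt B-1)\le1/2$. Its eigenvalues are therefore at least $1/2$, so the required features exist and are linearly independent.

Put $y_j=e^{j\ell}f(u_j)$ and $z_j=\int_0^ty_j$. Equation (1) becomes

$$\dot u_j=y_j-\sum_{m>j}\kappa_{jm}y_m-\sum_{i<j}\kappa_{ij}B^{i-j}y_i.$$

Along this flow, define

$$v_j=u_j(0)+z_j-\sum_{m>j}\kappa_{jm}z_m. \tag{3}$$

Then $0\le v_j-u_j\le Z/B$, where $Z=\sum_jz_j$.

Let $T_m=e^{(m-1/3)\ell}$, and work on $[0,T_{K+1}]$. Since $\frac d{dt}e^{u_j}\le e^{j\ell}$, we have $u_j\le(2K+1)\ell-2$ there. While $Z\le B$, equation (3) gives $z_j\le5K\ell+\sum_{m>j}z_m$, and so $Z\le2^K\cdot5K\ell<B$. By continuity, $|u_j-v_j|\le1$ on the whole interval.

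Define

$$b_j=v_j-j\ell,\qquad c_j=-v_j-j\ell,\qquad s_j=\max(b_j,c_j)=|v_j|-j\ell.$$

By (2) and (3),

$$e^{-3-s_j}\le y_j\le e^{3-s_j},\qquad \frac d{dt}e^{b_j}\le e^3. \tag{4}$$

To start the recursion, add a dummy index $K+1$ with

$$v_{K+1}(0)=0,\qquad \dot v_{K+1}=y_{K+1}=e^{(K+1)\ell}f(v_{K+1}),\qquad \kappa_{j,K+1}=0.$$

It satisfies (4) and affects nothing else. All coefficients obey $0\le\kappa_{jm}\le\bar\kappa:=1-1/(2K)$.

### A.2 The carry lemma

Call a time a *rest* if $s_j\ge\ell/2$ for all $j\le K$. Say that $m\le K+1$ *fires* at a given time if, at that time:

- $v_m=0$;
- $s_i\ge(m-\frac14)\ell$ for $m<i\le K$;
- for every $j<m$, there is a number $\tau_j$ with

$$c_j=\kappa_{jm}b_m+(1-\kappa_{jm})\tau_j,\qquad |\tau_j-j\ell|\le(K+2-m)H. \tag{5}$$

Our choice of $\ell$ ensures $|\tau_j-j\ell|\le\ell/100$.

**Lemma 4.** *Suppose $m$ fires at $t_0\le T_{K+1}-T_m$. Then $(t_0,t_0+T_m]$ contains rests $r_0<\dots<r_{2^{m-1}-1}$ such that, at $r_n$:*

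- *for $j<m$, we have $v_j>0$ exactly when $n_j=1$;*
- *$v_m>0$;*
- *for $m<i\le K$, the sign of $v_i$ is the same as at $t_0$.*

*Proof.* We use strong induction on $m$. Measure time from $t_0$, and let $\zeta_i$ be the increase of $z_i$ since then.

**Step 1: heavier components stay frozen.** While $\sum_{m<i\le K}\zeta_i\le1$, equations (3) and (4) give $s_i\ge(m-\frac14)\ell-1$ for these indices, and

$$\sum_{m<i\le K}y_i\le Ke^{4-(m-1/4)\ell}. \tag{6}$$

The integral of this bound over $[0,T_m]$ is $Ke^{4-\ell/12}<1$. These estimates therefore hold throughout, and these components keep their signs.

Write $b=b_m$. At $v_m=0$, the speed $y_m$ exceeds the bound (6), so $v_m>0$ for $t>0$. Also $e^b\le1+e^3t$ by (4). Combining this with (4) and (6) gives

$$e^{-4}\le\frac d{dt}e^b\le e^3.$$

Thus $b$ is increasing, $\dot b\asymp e^{-b}$, and $b=\log t+O(1)$ once $b\ge0$. It runs from $-m\ell$ to $(m-\frac13)\ell+O(1)$. In particular, $s_i\ge b$ for $m<i\le K$.

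If $m=1$, the time $T_1$ is the required rest. Assume $m\ge2$ from now on.

**Step 2: lighter components are erased.** Step 1 gives $\zeta_m=b+m\ell+O(1)$. For $j<m$, equations (3) and (5) therefore give

$$c_j=b+(1-\kappa_{jm})(\tau_j-b)-\zeta_j+\sum_{j<i<m}\kappa_{ji}\zeta_i+O(1). \tag{7}$$

Let $\beta_j=\tau_j-2KE$. While $b\le\beta_j$ and $\zeta_j\le1$,

$$\frac{d\zeta_j}{db}=O(e^{b-c_j})=O\big(e^{-(\tau_j-b)/(2K)}\big).$$

The integral up to $\beta_j$ is $O(Ke^{-E})<1/K$. Hence

$$\zeta_j\le1/K\quad\text{and}\quad c_j\ge b\qquad\text{whenever }b\le\beta_j. \tag{8}$$

The time $r_0$ at which $b=\beta_1$ is thus a rest, with $v_j<0$ for every $j<m$.

We now treat $j=1,\dots,m-1$ in order. Round $j$ produces the rests numbered $2^{j-1},\dots,2^j-1$, all by time $e^{(j+1/4)\ell}$.

**Step 3: component $j$ reaches zero on schedule.** Let $t'$ be the time at which $b=\beta_j$. The range $\beta_j\le b\le\tau_j+\ell/2$ lies within our time interval, and below $\beta_i$ for $j<i<m$. By (8), the sum in (7) is at most $1$ on this range.

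We have $v_j(t')<0$. As long as $v_j\le0$, we have $s_j=c_j$, and therefore

$$-\frac d{db}e^{-\zeta_j}\asymp e^{-(1-\kappa_{jm})(\tau_j-b)}.$$

The right side is at least $1$ once $b\ge\tau_j$, while $e^{-\zeta_j}\in(0,1]$. So there is a first time $t''>t'$ with $v_j=0$, and $b(t'')\le\tau_j+O(1)$.

On $[t',t'']$, the $z_i$ with $i>j$ increase by $O(KE)$ in total. Writing $\zeta=z_j(t)-z_j(t')$, we obtain from (7)

$$s_j=\tau_j-\zeta+O(KE),\qquad \zeta(t'')=\tau_j+j\ell+O(KE). \tag{9}$$

For $j=1$, skip the next two steps.

**Step 4: the components below $j$ stay solved until $t'$.** The preceding round ended at a rest $r$ with $v_1,\dots,v_{j-1}>0$ and $r_0\le r\le e^{(j-3/4)\ell}\le t'/2$. Put

$$\mu=\min_{i<j}(b_i-8i).$$

Suppose $\mu>0$, and let $i$ attain the minimum. For $i<k<j$, equation (4) gives $y_k\le e^{6-8(k-i)}y_i$. These speeds sum to at most $y_i/2$. Thus, almost everywhere while $\mu>0$,

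$$\dot\mu\ge qe^{-\mu}-\bar\kappa\sum_{k=j}^Ky_k,\qquad q=e^{-8K-4}. \tag{10}$$

On $[r,t']$, Step 1 and (8) give $s_k\ge b$ for $j\le k\le K$. The sum in (10) is therefore at most $\alpha/t$, where $\alpha=e^7K$. It follows that $\frac d{dt}(t^\alpha e^\mu)\ge qt^\alpha$, and so

$$e^{\mu(t)}\ge\vartheta\,e^{\mu(r)}+(1-\vartheta)\frac{qt}{\alpha+1},\qquad \vartheta=(r/t)^\alpha.$$

Both $e^{\mu(r)}\ge e^{\ell/2-8K}$ and $qr_0/(\alpha+1)$ exceed $2$, so $\mu$ stays positive. At $t'$ we have $\vartheta\le1/2$, which gives

$$\mu(t')\ge\log t'-O(K)\ge\tau_j-O(KE).$$

**Step 5: component $j$ overcomes their resistance.** Integrate (10) from $t'$. While $\zeta\le F$, this gives $\mu\ge\tau_j-\bar\kappa\zeta-O(KE)>0$. In particular,

$$b_i\ge\tau_j-\bar\kappa\zeta-O(KE)\qquad(i<j). \tag{11}$$

Also $b_i(r_0)<0$, so (4) gives $b_i\le\log(1+e^3t'')\le\tau_j+O(1)$. By (9), $\zeta$ reaches $F$ before $t''$. At that moment, $b_i=\tau_j+O(F)$.

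From then on, (11) remains valid, with a larger hidden constant, as long as $\sum_{i<j}z_i$ has increased by at most $1$ more. This follows from (3) and Step 3. During that time, (4), (9) and $s_i\ge b_i$ give

$$\frac{dz_i}{d\zeta}=\frac{y_i}{y_j}\le e^{6+s_j-b_i}\le\exp\Big(O(KE)-\frac{\zeta}{2K}\Big).$$

Sum over $i<j$ and integrate over $\zeta\ge F$. The result is at most $2K^2\exp(O(KE)-C_2KE/2)<1$. The condition therefore persists until $t''$, where (3) and (9) yield

$$b_i=\tau_j-\kappa_{ij}(\tau_j+j\ell)+O(F). \tag{12}$$

**Step 6: component $j$ fires at $t''$.** At this time $b_j=-j\ell$. For $i<j$, define $\tau_i'$ by

$$c_i=-\kappa_{ij}j\ell+(1-\kappa_{ij})\tau_i'.$$

The coefficients satisfy the identity

$$2(\kappa_{ij}j-i)=(1-\kappa_{ij})(i+j).$$

Substituting $c_i=-b_i-2i\ell$ and (12), we get

$$\tau_i'-i\ell=-(\tau_j-j\ell)+O(KF).$$

Hence $|\tau_i'-i\ell|\le(K+3-m)H\le(K+2-j)H$.

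For $j<i\le K$, Step 1 and (8) give $s_i\ge b\ge\beta_j\ge(j-\frac14)\ell$. So $j$ fires at $t''$. At that time $v_i<0$ for $j<i<m$, and $v_m>0$.

Finally, $t''+T_j\le e^{(j+1/4)\ell}\le T_m$. The induction hypothesis for $j$ supplies the $2^{j-1}$ rests of this round, all later than those of earlier rounds. ∎

### A.3 Proof of Theorem 1

The dummy index fires at time zero, with $\tau_j=c_j(0)\in[j\ell-1,j\ell+1]$. Lemma 4 gives $2^K$ rests in binary order. At the $n$th rest,

$$|J_j-w_jn_j|\le w_je^{-|u_j|}\le B^Ke^{1-\ell/2}=e^{1-2\ell/5},$$

$$\|\nabla J\|\le\sum_{j\le K}B^{j/2}y_j\le Ke^{3-9\ell/20}.$$

This proves part 1.

Between consecutive rests, some $u_j$ crosses zero. At that time the eigenvalue bound of Section A.1 gives

$$\dot J\ge\tfrac12\sum_{i\le K}B^iy_i^2\ge e^{2\ell}/32.$$

This proves part 2. Minimizing $\dot J$ between successive such times gives the $2^K-2$ plateaus.

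At the last rest, $J>J^{\max}-w_1$. Since $J$ increases and the run converges to a corner, that corner must be the optimum. ∎

## Appendix B: Detailed derivations (hardness)

Notation introduced in Appendix A is not used here. We reduce from deciding the truth of a quantified Boolean formula, which is PSPACE-complete [17].

### B.1 Computing with running maxima

For a continuous function $g$ on $[0,\infty)$, let

$$\mathsf M[g](\tau)=\max\Big(0,\ \sup_{\tau'\le\tau}g(\tau')\Big).$$

A *network* is a list of units. Each unit is $\mathsf M$ applied to an integer linear combination of the inputs and earlier units.

**Lemma 5.** *Fix an integer $a_0\ge1$. From a quantified Boolean formula, one can compute in polynomial time an integer $\tau^*\ge1$ and a network with inputs $\tau$ and $1$ such that:*

- *the last unit is identically zero if the formula is false, and equals $1$ at $\tau^*$ if it is true;*
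- *the input $1$ occurs only in units $\mathsf M[\tau-a]$ with $a\ge a_0$.*

*Proof.* Let $\Lambda(\tau)=(1-|\tau|)_+$. For a finite set $A$ of integers greater than $a_0$, call $\Lambda_A=\sum_{a\in A}\Lambda(\cdot-a)$ a *train*. Its gaps are the distances between consecutive elements of $A$. A single pulse at $a$ is

$$\mathsf M[\tau-a+1]-2\mathsf M[\tau-a]+\mathsf M[\tau-a-1].$$

For $g\ge0$, put

$$\mathsf S[g]=\mathsf M[g+\tau]-\tau=\sup_{\tau'\le\tau}\big(g(\tau')-(\tau-\tau')\big).$$

Applied to a pulse $h\Lambda(\cdot-a)$ with $h\ge1$, this operator keeps the rising side and replaces the falling side by $(h-(\tau-a))_+$. It acts separately on pulses of height at most $h$ whose gaps are at least $h+1$. This gives two operations.

- *Delay.* If $d\ge2$ and the gaps of $A$ are at least $d+2$, then
$$\mathsf S[(d+1)\Lambda_A]-2\mathsf S[d\Lambda_A]+\mathsf S[(d-1)\Lambda_A]=\Lambda_{A+d}.$$
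- *Intersection.* If the gaps of $A\cup A'$ are at least $3$, then
$$\mathsf S[\Lambda_A+\Lambda_{A'}]-\Lambda_A-\Lambda_{A'}=\Lambda_{(A\cap A')+1}.$$

Write the formula as $Q_1\xi_1\cdots Q_n\xi_n\,\varphi$, where $\varphi$ uses only $\neg$ and $\wedge$. Set $d_i=4^{n+1-i}$. For a Boolean function $\psi$ on $\{0,1\}^k$, let $[\psi]_a$ be the train on

$$\Big\{a+\sum_{i\le k}\xi_id_i:\ \psi(\xi)=1\Big\}.$$

Its gaps are at least $d_k\ge4$.

To build $[1]_a$ on $k$ variables, start with one pulse at $a$. For $i=1,\dots,k$, add to the current train its delay by $d_i$. To build $[\xi_j]_a$, do the same but keep only the delayed copy at step $j$.

Negation is $[\neg\psi]_a=[1]_a-[\psi]_a$. Intersecting $[\psi]_{a-1}$ and $[\psi']_{a-1}$ gives $[\psi\wedge\psi']_a$. Recursion on $\varphi$ therefore builds $[\varphi]_a$ for $a=a_0+1+|\varphi|$.

To eliminate a universal quantifier from $[\psi]_a$, form $[\psi\wedge\neg\xi_k]_{a+1}$, whose gaps are at least $4d_k$. Delay it by $d_k$ and intersect it with $[\psi\wedge\xi_k]_{a+1}$. The result is $[\forall\xi_k\,\psi]_{a+d_k+2}$. Both uses of $[\psi]_a$ share the same units. Existential quantifiers follow by negation.

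Eliminating $\xi_n,\dots,\xi_1$ leaves zero if the formula is false, and one pulse at a known position $\tau^*$ if it is true. Apply $\mathsf M$ once more to obtain the last unit. There are polynomially many operations, and each adds $O(n)$ bits to the coefficients. ∎

### B.2 The bandit

Apply Lemma 5 with the absolute constant $a_0$ determined in Section B.4. Introduce new inputs $Z_1,Z_2$ and a first unit $Z_3=\mathsf M[Z_1-Z_2]$. Substitute $Z_2$ for $\tau$ and $Z_3$ for $1$. The network becomes

$$Z_i=\mathsf M\Big[\sum_{j<i}\lambda_{ij}Z_j\Big],\qquad3\le i\le N.$$

For a large absolute integer $C'$, put

$$\lambda=1+\sum_{i,j}|\lambda_{ij}|,\qquad R=C'\tau^*(2\lambda)^{4N+4}.$$

Let $M_i=R^{2(N+1-i)}$ for $i\ge2$, and write $M=M_1=M_2$. Using distinct standard basis vectors, take the following features.

| Contexts | Features |
|---|---|
| Two pairs of *clocks*, $i=1,2$ | $(\nu_i/M)e_i\pm e_i'$, with $\nu_1=4$, $\nu_2=1$ |
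| *Gates*, $3\le i\le N$ | $e_i-\sum_{j<i}\lambda_{ij}(M_i/M_j)e_j$ |
| Seven *suppressors*, $1\le k\le7$ | $e_*+e_k''$ |
| One *probe* | $e_o-3e_*+e_N/R$ |

These $K=N+10$ vectors have polynomial bit length and norms in $[1,4]$. They are linearly independent: the probe and suppressors have private coordinates, the gates are triangular, and the four clock vectors are independent.

For each context let $\zeta=\int_0^tf(u)$, so that $\theta=\sum_k\zeta_kx_k$. By symmetry, the two members of clock pair $i$ share a logit $u_i$ and an integral $\zeta_i$. Likewise the suppressors share a logit $P$ and an integral $\zeta_P$.

Define $z_i=2\nu_i\zeta_i/M^2$ for clocks and $z_i=\zeta_i/M_i$ for gates. Let $h_i=\langle e_i,\theta\rangle/M_i$. Then

$$h_i=z_i-\sum_{k>\max(i,2)}\lambda_{ki}(M_k/M_i)^2z_k+\mathbf 1_{i=N}\,\zeta_o/R^3. \tag{13}$$

The clock logits are $u_i=\nu_ih_i$, and the gate logits are $u_i=M_i\big(h_i-\sum_{j<i}\lambda_{ij}h_j\big)$. The remaining logits are

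$$P=8\zeta_P-3\zeta_o,\qquad u_o=10\zeta_o-21\zeta_P+Rh_N. \tag{14}$$

By (13), $h_N$ is nonnegative and nondecreasing.

### B.3 The gates track the network

Let $L=\log(3+t)$. From now on, running maxima are taken in $t$. If a context's logit has the form $u=g\zeta-\phi$ with a constant $0<g\le10$, then

$$g\zeta\le\mathsf M[\phi]+O(L). \tag{15}$$

To see this, take the last time up to $t$ at which $u\le2L$. At that time $g\zeta\le\phi+2L$. Afterwards $\dot\zeta\le(3+t)^{-2}$, which is integrable.

Applying (15) to (14) gives $8\zeta_P\le3\zeta_o+O(L)$ and $10\zeta_o\le21\zeta_P+O(L)$. Since $63<80$,

$$\zeta_P,\ \zeta_o=O(L). \tag{16}$$

Let $\bar z=\max_iz_i$ and $\delta=\lambda^2(\bar z+L)/R^2$. Both are nondecreasing in time. By (13) and (16), $h_i-z_i=O(\delta/\lambda)$.

A gate's feature has inner product $O(\lambda/R)$ with every other feature. Whenever its logit is zero,

$$\dot u_i\ge\tfrac14\big(1-O(K\lambda/R)\big)>0.$$

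So $u_i\ge0$ at all times. Write $u_i=M_i(z_i-\phi_i)$, where $\phi_i=\sum_{j<i}\lambda_{ij}z_j+O(\delta)$. Since $z_i$ is nonnegative and nondecreasing, $z_i\ge\mathsf M[\phi_i]$. By (15), $z_i\le\mathsf M[\phi_i]+O(L/R^2)$. The map $\mathsf M$ is $1$-Lipschitz in the supremum norm on $[0,t]$, so

$$z_i=\mathsf M\Big[\sum_{j<i}\lambda_{ij}z_j\Big]+O(\delta)\qquad(i\ge3). \tag{17}$$

For the clocks, (15) gives $z_i=O(L+\delta)$. Induction using (17) gives $\bar z=O((2\lambda)^N(L+\delta))$. By the choice of $R$, the term involving $\bar z$ on the right can be absorbed, leaving $\bar z=O((2\lambda)^NL)$.

Feed the exact network with $Z_1=z_1$ and $Z_2=z_2$. A second induction using (17) gives, for all $i$ and all times,

$$|h_i-Z_i|=O\big((2\lambda)^{2N+2}L/R^2\big)\le LR^{-3/2}. \tag{18}$$

### B.4 The clocks supply both inputs

Let $s=2t/M^2$ and $\Psi(u)=2u+2\sinh u$, so that $\Psi'=1/f$. We have

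$$L\le\log(3+s)+4N\log R.$$

For the clocks, (18) therefore gives $|u_i-\nu_iz_i|\le\frac1{100}\log(3+s)$. Also $\frac d{ds}(\nu_iz_i)=\nu_i^2f(u_i)$. Integrating and using (2), we get

$$(3+s)^{-1/100}\le\frac{\Psi(\nu_iz_i)}{\nu_i^2s}\le(3+s)^{1/100}. \tag{19}$$

Now $\Psi(u)\sim4u$ at zero and $\Psi(u)\sim e^u$ at infinity. So there are absolute constants $0<s_0<s_1$ such that $z_1\ge2z_2$ for $s\le s_0$, and $z_1\le z_2$ for $s\ge s_1$.

Consequently $Z_3=\mathsf M[z_1-z_2]$ equals a constant $\omega$ for $s\ge s_1$. This constant is at least $z_2(s_0)$, and hence at least a positive absolute constant.

On $[0,s_0]$ we have $z_2\le Z_3$. On $[s_0,s_1]$, the function $z_2$ is bounded above and $Z_3$ is bounded below by positive absolute constants. Thus $z_2\le a_0Z_3$ on $[0,s_1]$ for some integer $a_0$. This integer is determined by (19) alone, so it can be fixed before the network is built.

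For $a\ge a_0$, it follows that

$$\mathsf M[z_2-aZ_3]=(z_2-a\omega)_+$$

at all times. The map $\mathsf M$ is positively homogeneous, and $z_2$ increases continuously from $0$ to $\infty$. Every unit after $Z_3$ therefore equals $\omega$ times the corresponding unit of Lemma 5, evaluated at $\tau=z_2/\omega$.

### B.5 Proof of Theorem 3

**All contexts other than the probe are solved.** The clock logits tend to $+\infty$ by Section B.4, and the gate logits are nonnegative. For the suppressors,

$$\dot P\ge8f(P)-\tfrac34,$$

which is at least $1/20$ whenever $f(P)\ge1/10$. Hence $P\ge0$ always, and $f(P)\le1/10$ after an absolute constant time. Every run converges to a corner, so all these contexts are solved in the limit.

**Suppose the formula is false.** Then $Z_N\equiv0$, and (18) gives $Rh_N\le L/100$. Put $Q=21\zeta_P-10\zeta_o$. Consider the maximal initial interval on which $f(u_o)\le\frac65f(P)$. On this interval,

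$$\dot P\ge4f(P)\ge e^{-P},\qquad \dot Q-2\dot P=5f(P)-4f(u_o)\ge0.$$

Thus $P\ge\log(1+t)$ and $Q\ge2P$. By (14),

$$u_o\le-2P+L/100\le-P+1/50.$$

It follows from (2) that $f(u_o)\le e^{1/50}f(P)<\frac65f(P)$. The interval is therefore unbounded. So $u_o\to-\infty$ and $J\to K-1$.

**Suppose the formula is true.** Let $t^*$ be the time at which $z_2=\omega\tau^*$. Then $Z_N(t^*)=\omega$, and (19) gives $L(t^*)=O(\omega\tau^*+N\log R)$. By (14), (16) and (18),

$$u_o(t^*)\ge R\omega-O(\omega\tau^*+N\log R)>0.$$

Moreover $t^*\ge s_0M^2/2$, so $f(P)\le1/10$ from $t^*$ onward. At any later zero of $u_o$, we would have

$$\dot u_o\ge\frac{10}4-\frac{21}{10}>0,$$

because $h_N$ is nondecreasing. The probe's logit therefore stays positive, and $J\to K$. ∎
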